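# Hardness of input pruning via erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input pruning asks for few coordinates on which a given finite set of points stays distinct. Hammer and Villmann showed that, unless P=NP, no polynomial time algorithm approximates the minimum number of coordinates within any fixed factor. Their argument quotes the inapproximability of hitting set, whose usual proof rests on the PCP theorem and parallel repetition. We prove the full theorem without these results. The only hardness result we assume is the NP-completeness of graph 3-coloring. The tools are polynomial interpolation, parities, and the number of edges of a forest.

## 1. Introduction

Hammer and Villmann [14] justify their pruning heuristics for neural gas by a hardness theorem: unless P=NP, one cannot efficiently find a nearly smallest set of dimensions which keeps the codebooks apart. They prove it by a short reduction from approximate hitting set. The two problems are equivalent, so the entire difficulty lies in the result they quote.

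That result is due to Bellare, Goldwasser, Lund, and Russell [6], following Lund and Yannakakis [16]. The usual proof today combines the PCP theorem [3], parallel repetition [17], and a covering gadget. The PCP theorem has been simplified by Dinur [10] and recently by Amireddy et al. [2], but it remains a substantial argument. Several gap reductions avoid it. Those for parameterized set cover [13, 15] need assumptions stronger than P≠NP. The combinatorial gap theorem of Barto and Kozik [5] concerns the *largest* number of labels given to a variable, whereas a hitting set pays for the *total* number.

How much of this machinery does pruning need? We show that it suffices to construct formulas which remain unsatisfiable when a small fraction of their variables is *erased*. Erasures are easier to handle than errors, since every surviving constraint must hold exactly. A counting argument then turns any constant tolerance to erasures into an arbitrarily large constant gap. Section 3 contains the complete proof. Section 4 compares it with the usual one and credits its ingredients.

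## 2. The pruning problem

Write $[k]=\{1,\ldots,k\}$. For a finite set $Y\subset\mathbb{R}^n$ and $I\subseteq[n]$, let $Y_I$ be the projection of $Y$ to the coordinates in $I$. The pruning problem asks for a small $I$ with $|Y_I|=|Y|$.

A *hitting set* of a family of sets is a set which meets every member. The condition $|Y_I|=|Y|$ says that, for each pair of points, $I$ meets the set of coordinates where they differ.

All formulas are in conjunctive normal form, with clauses regarded as nonempty sets of literals. A formula on $N$ variables is *$\eta$-robust* if, for every set $D$ of at most $\eta N$ variables, every assignment violates some clause containing no variable of $D$. We refer to the variables in $D$ as *erased*.

## 3. Hardness of pruning

**Theorem 1** *Let $C\ge1$ be a constant. If* P≠NP*, then no polynomial time algorithm computes, for every $n$ and every finite $Y\subset\mathbb{R}^n$, a set $I\subseteq[n]$ with*

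$$|Y_I|=|Y|\qquad\text{and}\qquad |I|\le C\cdot\min\{|J| : |Y_J|=|Y|\}.$$

*This holds already for points with integer coordinates.*

**Proof:** We reduce from 3-coloring. Let $G$ be a graph with $\nu\ge4$ vertices, and put $h=\lceil\log_2\nu\rceil$. There are four steps.

**Lines:** The first step replaces $G$ by many small formulas, which may share variables.

*(A) There is an absolute constant $c\in\mathbb{N}$ such that one can compute in polynomial time formulas $\varphi_1,\ldots,\varphi_M$, each with at most $h^c$ variables and at most three literals per clause, with the following property. If $G$ is 3-colorable, some assignment satisfies all of them. Otherwise every assignment violates more than $M/24$ of them.*

Let $m$ be the least integer with $h^m\ge\nu$, so $m\le h$. Put $d=4h^2$, and let $F$ be the field whose order $q$ is the least power of 3 above $6d$. Then $q\le72h^2\le h^9$, so $q^m\le(h\nu)^9$ is polynomial in $\nu$.

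Fix $H\subset F$ with $|H|=h$. After adding isolated vertices, identify the vertex set of $G$ with $H^m$. Interpolate the 0/1 adjacency matrix by a polynomial $E$ in $2m$ variables, of degree less than $h$ in each, and put $Z(s)=\prod_{a\in H}(s-a)$.

The unknowns are tables $f:F^m\to F$ and $Q_1,\ldots,Q_{2m}:F^{2m}\to F$. For $z=(u,v)\in F^m\times F^m$ put

$$T(z)=\big(f(u),f(v),Q_1(z),\ldots,Q_{2m}(z)\big),$$

and consider the equation

$$E(z)\cdot\big((f(u)-f(v))^2-1\big)=\sum_{i=1}^{2m}Z(z_i)\,Q_i(z).\tag{1}$$

A *line* is a map $s\mapsto z+sw$ with $z,w\in F^{2m}$, where $w=0$ is allowed. There are $M=q^{4m}$ lines. A line *passes* if (1) holds at all its points and $s\mapsto T(z+sw)$ is a polynomial of degree at most $d$. Degrees of vectors are understood componentwise.

Store each table entry in $\lceil\log_2q\rceil$ Boolean variables, using a fixed surjection onto $F$. Whether a given line passes depends on at most $q(2m+2)$ entries. It is decided by interpolation and evaluation of (1), hence by a circuit with $h^{O(1)}$ binary gates, in which the values of $E$ and $Z$ are hard-wired. Introduce a new variable for each gate, and write clauses saying that the gates are correct and the output is true. This gives one formula of the required size for each line. For fixed tables, it is satisfiable iff the line passes.

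*Suppose $G$ is 3-colorable.* Use the elements of $\mathbb{F}_3\subset F$ as colors, and let $f$ interpolate a proper coloring with degree less than $h$ in each variable. The left side of (1) has total degree at most $4mh\le d$. It vanishes on $H^{2m}$, because distinct colors differ by $\pm1$. Divide it successively by $Z(z_1),\ldots,Z(z_{2m})$, and let $Q_1,\ldots,Q_{2m}$ be the quotients, which have total degree at most $d$. The remainder has degree less than $h$ in each variable and vanishes on $H^{2m}$, so it is zero. Thus all lines pass.

*Conversely, suppose that at most $M/24$ lines fail for some tables.* We construct a coloring. Say that a polynomial of degree at most $d$ *fits* a function on $F$ if they agree on at least $2q/3$ points. Since $q/3>d$, at most one polynomial fits. A direction $a\in F^m$ *votes for $p(0)$ at $u$* if $p$ fits $s\mapsto f(u+sa)$. Let $g(u)$ be a value with the most votes at $u$.

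Fix an edge $z=(u,v)$ of $G$. For independent uniform $w,w'\in F^{2m}$, consider the $q\times q$ array

$$T(z+sw+s'w'),\qquad s,s'\in F.$$

Each row (fixed $s'\ne0$) and each column (fixed $s\ne0$) comes from a uniformly random line. Hence the expected fraction of failing rows is at most $1/24+1/q<1/12$, and likewise for columns. Call $(w,w')$ *good* if at least two thirds of the rows and at least two thirds of the columns pass. By Markov's inequality, each requirement fails with probability less than $1/4$. We can therefore fix $w'$ such that $(w,w')$ is good for more than half of all $w$.

For each such $w$, interpolate $d+1$ passing rows by a polynomial $B(s,s')$ of degree at most $d$ in each variable. On a passing column, $B$ agrees with the array in $d+1$ places, hence throughout. As more than $d$ columns pass, the same argument gives agreement on every passing row. Consequently,

$$B(s,0)\ \text{ fits }\ s\mapsto T(z+sw),\qquad B(0,s')\ \text{ fits }\ s'\mapsto T(z+s'w').$$

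By the second statement, $B(0,0)$ does not depend on $w$. Let $\alpha,\beta$ be its first two components. By the first statement, the two halves of $w$ vote for $\alpha$ at $u$ and for $\beta$ at $v$, respectively. This holds for more than half of all $w$, so $g(u)=\alpha$ and $g(v)=\beta$.

Now write (1) at the point $z+s'w'$, with the components of $B(0,s')$ in place of those of $T$. Both sides are polynomials in $s'$ of degree at most $3d$. They agree whenever row $s'$ passes, hence on at least $2q/3>3d$ points, so they are identical. At $s'=0$ we have $E(z)=1$ and $Z(z_i)=0$ for all $i$, which gives $(\alpha-\beta)^2=1$.

Thus $g(u)-g(v)=\pm1$ for every edge. Take an $\mathbb{F}_3$-linear map $\lambda:F\to\mathbb{F}_3$ with $\lambda(1)=1$. Then $\lambda\circ g$ is a proper coloring, and (A) follows.

**Boxes:** Next we store the variables of each small formula redundantly. Put $\eta=2^{-c}/24$.

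*(B) One can compute in polynomial time a formula $\psi$ which is satisfiable if $G$ is 3-colorable, and $\eta$-robust otherwise.*

For each $j$, place the variables of $\varphi_j$ in distinct cells of a copy of the grid $[h]^c$, and fill the other cells with 0. For each tuple $A=(A_1,\ldots,A_c)$ of subsets of $[h]$, introduce a variable $y_{j,A}$. Its intended value is the parity of the entries in the box $A_1\times\cdots\times A_c$. The variables with first index $j$ form *block $j$*. In total there are $N=M2^{hc}\le M(2\nu)^c$ new variables.

Let $x$ occupy cell $(i_1,\ldots,i_c)$ of grid $j$. Starting from any $A$, vary in all $2^c$ ways whether $i_1\in A_1,\ldots,i_c\in A_c$. Call the corresponding $2^c$ variables of block $j$ a *reading* of $x$. These readings partition the block.

The cell of $x$ lies in exactly one box of a reading. Any other cell differs from it in some coordinate $k$, so toggling $i_k$ pairs off the boxes which contain that cell. For the intended values, the parity of a reading of $x$ therefore equals $x$.

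For every clause of every $\varphi_j$, and every choice of one reading for each of its variables, *from any blocks*, require that the parities of these readings satisfy the clause. There are at most $N^3$ requirements per clause, each involving at most $3\cdot2^c$ variables. Express each requirement by one clause for every forbidden assignment of its variables. These clauses form $\psi$. If $G$ is 3-colorable, the intended values satisfy $\psi$.

Suppose $\psi$ is not $\eta$-robust. Then we can erase at most $\eta N$ variables and satisfy all clauses which avoid them. Call a block *damaged* if at least a $2^{-c}$ fraction of it is erased. At most $2^c\eta M=M/24$ blocks are damaged. If block $j$ is undamaged, every variable of $\varphi_j$ has a reading without erasures, since its readings partition the block into sets of size $2^c$.

For each old variable which has a reading without erasures, choose one and give the variable its parity. Set the others arbitrarily. The requirements for the chosen readings show that $\varphi_j$ is satisfied whenever block $j$ is undamaged. By (A), $G$ is 3-colorable. This proves (B).

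**Tuples:** The third step produces the gap. Let $L$ be the set of the $2N$ literals on the variables of $\psi$.

*(C) For every fixed integer $t\ge2$, one can compute in polynomial time a family of nonempty subsets of $L^t$ with the following property. If $\psi$ is satisfiable, there is a hitting set of size $N^t$. If $\psi$ is $\eta$-robust, every hitting set has more than $\eta tN^t$ elements.*

Take a position $i\in[t]$ and a list $U$ of $t-1$ variables, with repetitions allowed. A *signing* of $U$ is one of the $2^{t-1}$ lists of literals obtained by negating any subset of its entries. For a signing $b$ and a literal $\ell$, let $b[\ell]\in L^t$ be the result of inserting $\ell$ at position $i$.

For every $i$, every $U$, and every way of choosing a clause $K_b$ of $\psi$ for each signing $b$, include the set

$$\{\,b[\ell] : b\text{ is a signing of }U,\ \ell\in K_b\,\}.\tag{2}$$

If $\psi$ has $P$ clauses, there are at most $tN^{t-1}P^{2^{t-1}}$ such sets, a polynomial number.

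Given a satisfying assignment, take the $N^t$ tuples of true literals. They meet every set (2), because some signing $b$ consists of true literals and $K_b$ contains a true literal.

Now let $\psi$ be $\eta$-robust, and let $I$ be a hitting set. Fix $i$ and $U$. Let $D$ be the set of variables $y$ such that both $b[y]$ and $b[\neg y]$ lie in $I$ for some signing $b$. We claim that $|D|>\eta N$.

Suppose not. For each $b$, the literals $\ell$ on variables outside $D$ with $b[\ell]\in I$ include no complementary pair, so some assignment makes all of them true. By robustness, this assignment violates a clause $K_b$ which avoids $D$. Hence $b[\ell]\notin I$ for all $\ell\in K_b$. With these choices, $I$ misses the set (2), a contradiction.

Join two elements of $I$ by an edge of *type* $(i,X)$ if they differ exactly in the sign at position $i$, and $X$ is their common tuple of underlying variables. Summing the claim over the $tN^{t-1}$ choices of $i$ and $U$ shows that more than $\eta tN^t$ types occur. Keep one edge of each type.

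The kept edges form a forest. Indeed, along a cycle $X$ stays fixed and each sign changes an even number of times, so a cycle would use some type twice. A forest has no more edges than vertices, hence $|I|>\eta tN^t$. This proves (C).

**Points:** The last step is the embedding of [14]. Apply (C) with $t=\lceil C/\eta\rceil$, identify $L^t$ with $[n]$, and list the sets as $S_1,\ldots,S_r$. Let $\chi_j$ be the indicator vector of $S_j$, and put

$$Y=\{0,\ \chi_1,\ 2\chi_2,\ \ldots,\ r\chi_r\}.$$

If $I$ misses $S_j$, the distinct points $0$ and $j\chi_j$ have the same projection. If $I$ meets every $S_j$, the projection of $j\chi_j$ has largest coordinate $j$, so all projections are distinct. Thus $|Y_I|=|Y|$ iff $I$ is a hitting set.

On input $Y$, an algorithm as in the theorem returns at most $CN^t$ indices if $G$ is 3-colorable. Otherwise it returns more than $\eta tN^t\ge CN^t$ indices. It therefore decides 3-colorability in polynomial time, and P=NP. □

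## 4. Comparison

**What is saved:** The argument printed in [14] is our last step. The first three steps replace the theorem quoted there, together with everything on which that theorem depends.

Statement (A) is a weak probabilistically checkable proof with polylogarithmically many queries, of the kind known before the PCP theorem [4]. Its analysis is short because a line is checked in full, and because we only recover the two colors of an edge, never a global polynomial. Even the simplified PCP construction [2] invokes the low-degree test of [3].

Algebraic proofs of the PCP theorem go on to compose proof systems, or to test and correct inner encodings. In (B) the encoding is never tested: one surviving reading per variable is enough. Finally, the edge count in (C) replaces both parallel repetition and the analysis of the covering gadget.

**What is borrowed:** In (A), the low-degree extension and the scale of the parameters follow [4]. The division argument is Alon's [1], as used for proof checking by Ben-Sasson and Sudan [7] and applied to 3-coloring in [2]. The comparison of rows with columns and the majority vote adapt the method of Rubinfeld and Sudan [18]. The gate variables are Tseitin's standard translation of circuits into clauses.

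The box parities in (B) come from the private information retrieval scheme of Chor, Goldreich, Kushilevitz, and Sudan [9]. Their closest relative in proof checking is the set-multilinear encoding of [2], which likewise encodes polylogarithmic data in polynomial length.

In (C), assignments to tuples of variables are used as in [5], and comparing tuples which differ in one entry recalls Dinur and Safra [11]. Forming one set for each choice function is in the spirit of the covering gadgets in [12, 15]. The forest argument is the classical proof of Bondy's theorem [8].

The contribution of this note is the passage through erasures, which makes an untested code sufficient in (B), together with the reduction (C). We know of no earlier proof along this route.

## 5. Conclusions

Unless P=NP, input pruning admits no polynomial time approximation within a constant factor, and this follows from the NP-completeness of 3-coloring by elementary arguments. The first three steps give the same conclusion for hitting set.

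The reduction is polynomial for each fixed $C$, as Theorem 1 requires, but its exponent grows exponentially with $C$. It does not yield the logarithmic threshold known for set cover [12]. Nor does it prove the PCP theorem, since robustness bounds the fraction of variables which must be erased rather than the fraction of clauses which must be violated.
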